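\documentclass[fleqn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\,{\rm d}}

\title{Infinite dimensional differential games\\ and the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-person zero-sum differential games of fixed duration are studied for the equation $\dot y+Ay\ni f(y,u,v)$ in an arbitrary separable Banach space. Either $A$ is $m$-accretive or $-A$ generates a $C_0$-semigroup. The function $f$ takes values in a bounded closed convex set $K$, and $f$ and the costs are Lipschitz in the state. Under the Isaacs condition we bound the gap between Friedman's upper and lower $n$-step values by $C(\rho_n+1/n)$, where $\rho_n$ measures the response of the equation to $n$-step martingale noise. There is such a game on two copies of the equation whose gap is at least $\rho_n$. Thus the Isaacs condition yields a Friedman value for all games on finitely many copies if and only if $\rho_n\to0$. In that case the Elliott--Kalton value also exists and is the unique minimax solution of the Isaacs equation on the reachable set. The criterion holds for all linear generators and all $K$ exactly when the space is superreflexive. For scalar conservation laws in $L^1(\R^d)$, with bounded initial data and bounded distributed sources supported in a fixed ball, it holds for every real analytic flux and fails for some $C^\infty$ flux.
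\end{abstract}

\section{Introduction and preliminaries}

The basic theorem on zero-sum differential games says that the Isaacs min--max condition implies the existence of value. In Euclidean spaces it goes back to Fleming \cite{Fl}, Friedman \cite{Fr}, Elliott and Kalton \cite{EK}, and Krasovskii and Subbotin \cite{KS}. A proof by viscosity solutions is given by Evans and Souganidis \cite{ES}, and error estimates for games in discrete time by Souganidis \cite{So}.

Kocan, Soravia and \'Swi\k{e}ch \cite{KSS} prove the theorem in a Hilbert space when the dynamics contains a maximal monotone operator. They use the viscosity solutions of Crandall and Lions \cite{CL}. Other notions of strategy are treated by Ghosh and Shaiju \cite{GS}, and path-dependent games by Bayraktar and Keller \cite{BK} and Gomoyunov \cite{Go}. Our starting point is the paper of Shaiju and Dharmatti \cite{SD}, who consider games with continuous, switching and impulse controls for a contraction semigroup on a Hilbert space. In all these works two trajectories are compared through a smooth functional built from a Euclidean or Hilbert norm. This leaves out equations, such as scalar conservation laws, which are contractive only in a nonsmooth norm. It also leaves open which property of the dynamics is responsible for the existence of value.

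In this paper we identify that property, for games with continuous controls and the value in Friedman's sense. It is a law of large numbers: bounded noise with conditional mean zero, refreshed at short intervals, must have a small effect on the state. We assume no smoothness of the norm and no compactness of the semigroup or of the control sets. We then decide whether the criterion holds in several classes of examples. For conservation laws with distributed controls the answer depends on the flux, and smoothness of the flux is not enough. To our knowledge neither the criterion nor the results on conservation laws were known.

Two ideas in the proofs come from earlier work. Making one play follow another is the method of guides of \cite{KS}. Converting a sequential game into a martingale inequality by duality is familiar in online learning. In particular, Rakhlin, Sridharan and Tewari \cite{RST} relate Blackwell approachability in Banach spaces to martingale convergence; this is the repeated-game counterpart of the case $A=0$ below.

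The notation, assumptions and main results occupy the rest of this section. In \S2 we derive inequalities for the value functions from dynamic programming. The criterion and its converse are proved in \S3. Section~4 deals with the geometry of the state space and \S5 with conservation laws. Some remarks are collected in \S6.

\medskip
The state space $X$ is a separable real Banach space and $T>0$ is the duration of the game.

\medskip\noindent
(A1) Either $A$ is an $m$-accretive, possibly multivalued, operator in $X$, or $-A$ generates a linear $C_0$-semigroup on $X$. The initial state $x_0$ lies in the closure of the domain of $A$. The set $K\subset X$ is nonempty, closed, convex and bounded, and $F=\sup_{a\in K}\|a\|$.

\medskip
For $g\in L^1(0,T;X)$, let $y(\cdot\,;t,x,g)$ be the mild solution of $\dot y+Ay\ni g$, $y(t)=x$; see \cite{Ba}. Mild solutions can be restricted and concatenated, and
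\begin{equation}\label{lip}
\|y(s;t,x,g^1)-y(s;t,x,g^2)\|\le M\int_t^s\|g^1-g^2\|\dd s',\qquad t\le s\le T,
\end{equation}
for a constant $M\ge1$, with $M=1$ in the accretive case. Nothing else about $A$ is used in \S\S2 and 3. We write $Y[g]=y(\cdot\,;0,x_0,g)$. The set of measurable maps $[0,T]\to K$ is denoted by $\cG$ and its elements are called inputs. The reachable sets $\cR_t=\{Y[g](t):g\in\cG\}$ are uniformly bounded.

\medskip\noindent
(A2) The control sets $U^1,U^2$ are nonempty Polish spaces. The functions $f:X\times U^1\times U^2\to K$, $k:X\times U^1\times U^2\to\R$ and $l:X\to\R$ are continuous, and Lipschitz in the state variable with constant $L$. The function $k(0,\cdot,\cdot)$ is bounded.

\medskip
Player 1 chooses a measurable $U^1$-valued control $u(\cdot)$ and player 2 a measurable $U^2$-valued control $v(\cdot)$. By \eqref{lip} and the contraction principle, the problem
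\begin{equation}\label{dyn}
\dot y+Ay\ni f(y,u,v),\qquad y(t)=x\in\cR_t,
\end{equation}
has a unique mild solution, and $y(s)\in\cR_s$ for $s\ge t$. For $\tau\ge t$ and a function $w$ on $\cR_\tau$, put
\[
J_{t,x}^{\tau}[w;u,v]=\int_t^\tau k(y(s),u(s),v(s))\dd s+w(y(\tau)).
\]
Player 1 maximizes the payoff $J_{t,x}^T[l;u,v]$ and player 2 minimizes it. The Elliott--Kalton value functions are
\[
V_+(t,x)=\sup_\alpha\inf_v J_{t,x}^T[l;\alpha(v),v],\qquad
V_-(t,x)=\inf_\beta\sup_u J_{t,x}^T[l;u,\beta(u)],
\]
where $\alpha$ and $\beta$ range over the nonanticipating maps between the control spaces.

We next describe Friedman's games. For $n\ge1$ let $\delta=T/n$, $t_j=j\delta$ and $I_j=(t_{j-1},t_j]$. Put $W_n^\pm=l$ and, for $j=n,\dots,1$,
\begin{equation}\label{rec}
W^+_{j-1}(x)=\inf_v\sup_u J^{t_j}_{t_{j-1},x}[W^+_j;u,v],\qquad
W^-_{j-1}(x)=\sup_u\inf_v J^{t_j}_{t_{j-1},x}[W^-_j;u,v].
\end{equation}
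Here $u$ and $v$ are measurable controls on $I_j$. The upper and lower $n$-step values are $V_n^\pm=W_0^\pm(x_0)$. The game has a \emph{Friedman value} if $V_n^+$ and $V_n^-$ converge to the same limit. This means that the advantage of knowing the opponent's control a short time ahead disappears with that time.

For $x\in X$ and $p\in X^*$ let $h(x,p,u,v)=\langle p,f(x,u,v)\rangle+k(x,u,v)$. The \emph{Isaacs condition} is
\begin{equation}\label{isaacs}
\inf_{v\in U^2}\sup_{u\in U^1}h(x,p,u,v)=\sup_{u\in U^1}\inf_{v\in U^2}h(x,p,u,v)=:H(x,p)\quad\text{for all }x,p.
\end{equation}
A game satisfying (A1), (A2) and \eqref{isaacs} is called an \emph{Isaacs game} for the system $(A,K,x_0)$. Both $h$ and $H$ are Lipschitz in $x$ with constant $L(1+\|p\|)$. The associated Hamilton--Jacobi--Isaacs equation is
\begin{equation}
\partial_tV-\langle DV,Ax\rangle+H(x,DV)=0,\qquad V(T,\cdot)=l.\tag{HJI}
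\end{equation}
We understand it in the minimax sense of Subbotin \cite{Su}, with the costate allowed to depend on time. Let $\cP$ be the set of bounded weak$^*$ measurable maps $[0,T]\to X^*$. For $p\in\cP$, $g\in\cG$ and $y=y(\cdot\,;t,x,g)$, put
\[
I^\tau_{t,x}[w;p,g]=\int_t^\tau\big[H(y(s),p(s))-\langle p(s),g(s)\rangle\big]\dd s+w(y(\tau)).
\]
The integrand is measurable by Lemma~\ref{select} below.

\begin{definition}
A bounded function $W$ on $\{(t,x):x\in\cR_t\}$ is a \emph{minimax solution} of (HJI) if $W(T,\cdot)=l$ and, for all $t<\tau\le T$, $x\in\cR_t$ and $p\in\cP$,
\[
\inf_{g\in\cG}I^\tau_{t,x}[W(\tau,\cdot);p,g]\le W(t,x)\le\sup_{g\in\cG}I^\tau_{t,x}[W(\tau,\cdot);p,g].
\]
\end{definition}

The next definition involves no game.

\begin{definition}
An \emph{$n$-step random input} consists of a finite probability space, a filtration $\cF_0\subset\dots\subset\cF_n$ with $\cF_0$ trivial, and a random element $g$ of $\cG$ whose restriction to $I_j$ is $\cF_j$-measurable for each $j$. Its \emph{drift} $\widehat g$ is the random element of $\cG$ given by
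\[
\widehat g(s)=\E[g(s)\mid\cF_{j-1}],\qquad s\in I_j.
\]
Taking the supremum over all $n$-step random inputs, we put
\begin{equation}\label{rho}
\rho_n=\sup\E\left[\int_0^T\big\|Y[g](s)-Y[\widehat g](s)\big\|\dd s+\big\|Y[g](T)-Y[\widehat g](T)\big\|\right].
\end{equation}
The system $(A,K,x_0)$ obeys the \emph{law of large numbers} if $\rho_n\to0$.
\end{definition}

By $N$ \emph{copies} of the system we mean the space $X^N$ with the sum norm, the operator $A\times\dots\times A$, the set $K^N$ and the initial state $(x_0,\dots,x_0)$. We can now state the main results.

\begin{theorem}\label{main}
Every Isaacs game for $(A,K,x_0)$ satisfies
\begin{equation}\label{gap}
V_n^-\le V_\pm(0,x_0)\le V_n^+\le V_n^-+C\Big(\rho_n+\frac1n\Big),
\end{equation}
where $C$ depends only on $L,M,F,T$. If the system obeys the law of large numbers, then the game has a Friedman value, equal to $V_\pm(0,x_0)$, and $V_+=V_-$ is the unique minimax solution of {\rm(HJI)}.
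\end{theorem}

\begin{theorem}\label{converse}
Assume {\rm(A1)}. There is an Isaacs game for two copies of $(A,K,x_0)$ such that $V_n^-=0$ and $V_n^+\ge\rho_n$ for all $n$. Consequently the following are equivalent:
\begin{enumerate}
\item[\rm(i)] the system obeys the law of large numbers;
\item[\rm(ii)] every Isaacs game for finitely many copies of the system has a Friedman value;
\item[\rm(iii)] every Isaacs game for two copies of the system has a Friedman value.
\end{enumerate}
\end{theorem}

Let $\mu_n(X)$ be the supremum of $n^{-1}\E\|d_1+\dots+d_n\|$ over all martingale difference sequences on finite probability spaces with values in the unit ball of $X$.

\begin{theorem}\label{geom}
Let $X\ne\{0\}$.
\begin{enumerate}
\item[\rm(i)] If $-A$ generates a $C_0$-semigroup, every Isaacs game satisfies $V_n^+-V_n^-\le C\mu_n(X)$. For $A=0$ there is an Isaacs game with $V_n^+-V_n^-\ge T\mu_n(X)$ for all $n$. All Isaacs games for all $C_0$-semigroups on $X$ have a Friedman value if and only if $X$ is superreflexive.
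\item[\rm(ii)] Let $1<q\le2$ and suppose that $\|\cdot\|^q$ has a derivative which is H\"older continuous on $X$ with exponent $q-1$. If $A$ is $m$-accretive, every Isaacs game satisfies $V_n^+-V_n^-\le Cn^{-1+1/q}$.
\end{enumerate}
\end{theorem}

Part (ii) applies to $L^r$, $1<r<\infty$, with $q=\min(r,2)$. In a Hilbert space both parts give the rate $n^{-1/2}$. This rate is optimal, because sums of independent signs show that $\mu_n(X)\ge cn^{-1/2}$.

Our last result concerns the controlled conservation law
\begin{equation}\label{cl}
\partial_ty+\operatorname{div}_\xi\varphi(y)=f(y,u,v),\qquad \xi\in\R^d,
\end{equation}
with $\varphi\in C^2(\R;\R^d)$. Here $X=L^1(\R^d)$ and $A$ is the $m$-accretive operator of Crandall \cite{Cr}. For bounded data the mild solutions are the entropy solutions of Kru\v zkov \cite{Kr}. Let $K_R$ be the set of functions bounded by $R$ and vanishing outside the ball $B_R$. The flux is \emph{genuinely nonlinear} if $\{y:\omega_0+\omega\cdot\varphi'(y)=0\}$ is a null set for every nonzero $(\omega_0,\omega)\in\R\times\R^d$.

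\begin{theorem}\label{laws}
{\rm(a)} Let $x_0\in L^1\cap L^\infty(\R^d)$ and let $K\subset K_R$ be as in {\rm(A1)}. In each of the following cases the law of large numbers holds, so that every Isaacs game for \eqref{cl} has a value:
\begin{enumerate}
\item[\rm(i)] $K$ is compact in $L^1(\R^d)$;
\item[\rm(ii)] $\varphi$ is genuinely nonlinear;
\item[\rm(iii)] $\varphi$ is real analytic.
\end{enumerate}
{\rm(b)} For $d=1$ there are a flux $\varphi\in C^\infty(\R)$ and an Isaacs game for the single equation \eqref{cl}, with $x_0=0$ and $K=K_4$, such that $V_n^-=0$ and $V_n^+\ge1/10$ for all $n$.
\end{theorem}

\begin{remark}
For nonlinear $A$, some condition is needed even for the Elliott--Kalton value. Give $\R^2$ the maximum norm and define $A$ on the diagonal by $A(z,z)=\{\eta:\max(\eta_1,\eta_2)=0\}$. Its resolvent replaces both coordinates by their maximum, so $A$ is $m$-accretive. Take $f=(u+v,-u-v)$ with $u,v\in\{-1,1\}$, $k=0$, $l(x)=x_1$ and $x_0=0$. The Isaacs condition holds, but the state $(z,z)$ moves by $\dot z=|u+v|$. Hence $V_-(0,0)=0$ and $V_+(0,0)=2T$. Operators of this kind are a known source of counterexamples in semigroup theory; see \cite{CLi,Bo}.
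\end{remark}

\section{Dynamic programming principle}

Throughout this section we fix an Isaacs game. We state three lemmas and then give their proofs.

\begin{lemma}\label{select}
Let $z:[t,\tau]\to X$ be continuous, $p\in\cP$ and $\epsilon>0$. Then $s\mapsto H(z(s),p(s))$ is measurable. There are controls $u^*,v^*$ such that, for a.e.\ $s$ and all $u\in U^1$, $v\in U^2$,
\[
h(z(s),p(s),u,v^*(s))-\epsilon\le H(z(s),p(s))\le h(z(s),p(s),u^*(s),v)+\epsilon .
\]
\end{lemma}

\begin{lemma}\label{step}
Let $t<\tau$, $x\in\cR_t$, $p\in\cP$, and let $w$ be bounded on $\cR_\tau$. With $\theta=4LMF(\tau-t)$,
\begin{align*}
\inf_v\sup_uJ^\tau_{t,x}[w;u,v]&\le\sup_{g\in\cG}I^\tau_{t,x}[w;p,g]+\theta\int_t^\tau(1+\|p\|)\dd s,\\
\sup_u\inf_vJ^\tau_{t,x}[w;u,v]&\ge\inf_{g\in\cG}I^\tau_{t,x}[w;p,g]-\theta\int_t^\tau(1+\|p\|)\dd s.
\end{align*}
\end{lemma}

\begin{lemma}\label{rule}
For each $\epsilon>0$, player {\rm2} has a rule which determines $v$ on $I_j$ from $y(t_{j-1})$ and keeps the payoff from $(0,x_0)$ below $V_n^++\epsilon$ against every $u$. Player {\rm1} has such a rule which keeps it above $V_n^--\epsilon$. Moreover $V_n^-\le V_\pm(0,x_0)\le V_n^+$.
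\end{lemma}

\begin{proof}[Proof of Lemma~\ref{select}]
The function $h_s(u,v)=h(z(s),p(s),u,v)$ is measurable in $s$ and continuous in $(u,v)$. Put
\[
\Gamma(s,u,v)=\sup_{u'}h_s(u',v)-\inf_{v'}h_s(u,v').
\]
The supremum and infimum may be taken over countable dense sets, so $\Gamma$ is jointly measurable. By \eqref{isaacs}, every $s$-section of $\{\Gamma<\epsilon\}$ is nonempty. A measurable subset of the product of a complete finite measure space and a Polish space has a measurable selection if its sections are nonempty \cite[Theorem III.22]{CV}. Let $(u^*,v^*)$ be such a selection. Since
\[
\inf_{v}h_s(u^*(s),v)\le H(z(s),p(s))\le\sup_uh_s(u,v^*(s)),
\]
it has the required property. The measurable function $h_s(u^*(s),v^*(s))$ is within $\epsilon$ of $H(z(s),p(s))$. As $\epsilon$ is arbitrary, the latter is measurable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{step}]
Fix $a_0\in K$ and let $z=y(\cdot\,;t,x,a_0)$. By \eqref{lip}, every trajectory from $(t,x)$ with input in $\cG$ stays within $2MF(\tau-t)$ of $z$ on $[t,\tau]$. Take $v^*$ from Lemma~\ref{select}. For any control $u$, let $y$ be the trajectory of $(u,v^*)$ and $g=f(y,u,v^*)$. Replacing $z$ by $y$ in both $h$ and $H$, we get
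\[
k(y,u,v^*)\le H(y,p)-\langle p,g\rangle+\epsilon+\theta(1+\|p\|)\quad\text{a.e.\ on }[t,\tau].
\]
Integrate, add $w(y(\tau))$, take the supremum over $u$ and let $\epsilon\downarrow0$. This gives the first inequality. The second follows in the same way from $u^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rule}]
At each stage and each state, choose a control which is $\epsilon/n$-optimal for the outer extremum in \eqref{rec}. This gives the two rules.

The rule of player 2 is a nonanticipating map, so $V_-(0,x_0)\le V_n^++\epsilon$. It can also be played against any nonanticipating $\alpha$. Indeed, $v$ on $[0,t_{j-1}]$ determines $\alpha(v)$ there, hence $y(t_{j-1})$, and hence $v$ on $I_j$. Therefore $V_+(0,x_0)\le V_n^++\epsilon$. The lower bounds are symmetric.
\end{proof}

\begin{theorem}\label{solution}
The functions $V_+$ and $V_-$ are minimax solutions of {\rm(HJI)}.
\end{theorem}

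\begin{proof}
Both functions are bounded and equal $l$ at time $T$. They satisfy the dynamic programming principle
\[
V_-(t,x)=\inf_\beta\sup_uJ^\tau_{t,x}[V_-(\tau,\cdot);u,\beta(u)],\qquad
V_+(t,x)=\sup_\alpha\inf_vJ^\tau_{t,x}[V_+(\tau,\cdot);\alpha(v),v].
\]
This is \cite[Theorem 3.1]{ES}, whose proof uses only restriction and concatenation of controls and trajectories. Constant maps are nonanticipating, so for $V=V_\pm$ we obtain
\[
\sup_u\inf_vJ^\tau_{t,x}[V(\tau,\cdot);u,v]\le V(t,x)\le\inf_v\sup_uJ^\tau_{t,x}[V(\tau,\cdot);u,v].
\]
Now fix $t<\tau$ and $p\in\cP$, and divide $[t,\tau]$ into $N$ equal parts. Apply the last inequality and Lemma~\ref{step} on each part and concatenate the inputs. We get the two inequalities defining a minimax solution, up to the error $4LMFT^2(1+\sup\|p\|)/N$. Let $N\to\infty$.
\end{proof}

\section{Existence of value}

We first prove a comparison theorem. In the usual argument the costate is chosen as the gradient of a smooth function of the difference of two states. Here we use all costates at once. By separation they yield two random inputs whose drifts are close, and the law of large numbers then keeps the two trajectories close.

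\begin{lemma}\label{mix}
Let $I\subset[0,T]$ be an interval and $r\ge0$ a bounded measurable function on $I$. Let $c\in\R$, and let $\Delta$ be a bounded function of pairs $(g^1,g^2)$ of inputs on $I$. Suppose that for every $p\in\cP$,
\begin{equation}\label{hyp}
c\le\sup_{g^1,g^2}\Big[\Delta(g^1,g^2)-\int_I\langle p,g^1-g^2\rangle\dd s\Big]+\int_Ir\|p\|\dd s.
\end{equation}
Then for each $\epsilon>0$ there is a random pair $(g^1,g^2)$, taking finitely many values, such that
\[
\E\Delta(g^1,g^2)\ge c-\epsilon,\qquad\int_I\big(\|\E g^1(s)-\E g^2(s)\|-r(s)\big)^+\dd s\le\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C\subset L^1(I;X)\times\R$ consist of the points $(\E g^1-\E g^2-b,\,a)$, where $(g^1,g^2)$ is a random pair with finitely many values, $\|b(s)\|\le r(s)$ a.e., and $a\le\E\Delta(g^1,g^2)$. This set is convex. It suffices to show that $(0,c)$ lies in its closure.

Suppose not. Since $X$ is separable, every functional on $L^1(I;X)$ is represented by an element of $\cP$. Also $\sup_b\int_I\langle p,b\rangle\dd s=\int_Ir\|p\|\dd s$, as one sees by choosing $b/r$ measurably in a countable dense subset of the unit ball. The Hahn--Banach theorem gives $p\in\cP$ and $\gamma\in\R$ which separate $(0,c)$ strictly from $\mathcal C$. As $a$ is not bounded below, $\gamma\ge0$. The separation reads
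\[
\sup_{g^1,g^2}\Big[\gamma\Delta(g^1,g^2)-\int_I\langle p,g^1-g^2\rangle\dd s\Big]+\int_Ir\|p\|\dd s<\gamma c.
\]
Since $\Delta$ is bounded, this remains true when $\gamma$ is increased slightly. So we may take $\gamma>0$. Then $p/\gamma$ violates \eqref{hyp}.
\end{proof}

\begin{theorem}\label{compare}
Fix an Isaacs game, $n\ge1$, $\theta\ge0$ and $t\in[0,T)$. Let $t=\tau_0<\dots<\tau_N=T$ consist of $t$ and the points $t_j>t$. Let $W_i,Z_i$ be bounded functions on $\cR_{\tau_i}$ with $W_N=Z_N=l$. Suppose that for $1\le i\le N$, $x\in\cR_{\tau_{i-1}}$ and $p\in\cP$,
\begin{align*}
W_{i-1}(x)&\le\sup_{g\in\cG}I^{\tau_i}_{\tau_{i-1},x}[W_i;p,g]+\theta\int_{\tau_{i-1}}^{\tau_i}(1+\|p\|)\dd s,\\
Z_{i-1}(x)&\ge\inf_{g\in\cG}I^{\tau_i}_{\tau_{i-1},x}[Z_i;p,g]-\theta\int_{\tau_{i-1}}^{\tau_i}(1+\|p\|)\dd s.
\end{align*}
Then $W_0-Z_0\le C(\rho_n+\delta+\theta)$ on $\cR_t$, where $C$ depends only on $L,M,F,T$.
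\end{theorem}

\begin{proof}
Fix $x\in\cR_t$, $a_0\in K$ and $\epsilon>0$.

\medskip\noindent
\emph{Step 1.} We construct two $n$-step random inputs $g^1,g^2$ with a common filtration, and write $y^\nu=Y[g^\nu]$. On $[0,t]$ both are equal to one deterministic input which leads from $x_0$ to $x$.

Suppose that they are defined up to time $\tau_{i-1}$. Fix one of the finitely many histories, and let $x^\nu=y^\nu(\tau_{i-1})$. On $I=(\tau_{i-1},\tau_i]$ put $z^\nu=y(\cdot\,;\tau_{i-1},x^\nu,a_0)$ and
\[
r(s)=L\big(\|z^1(s)-z^2(s)\|+4MF\delta\big)+2\theta .
\]
However the inputs are continued on $I$, we have $\|y^\nu-z^\nu\|\le2MF\delta$ there. Hence
\begin{equation}\label{r}
L\|y^1-y^2\|+2\theta\le r\le L\|y^1-y^2\|+8LMF\delta+2\theta\quad\text{on }I.
\end{equation}
Subtract the hypothesis on $Z_{i-1}(x^2)$ from that on $W_{i-1}(x^1)$. By the Lipschitz bound for $H$ and the left half of \eqref{r}, condition \eqref{hyp} holds with
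\[
\Delta(g^1,g^2)=W_i(y^1(\tau_i))-Z_i(y^2(\tau_i)),\qquad c=W_{i-1}(x^1)-Z_{i-1}(x^2)-\int_Ir\dd s.
\]
Given the history, we draw $(g^1,g^2)$ on $I$ from the distribution provided by Lemma~\ref{mix}. After $N\le n$ stages this defines the inputs on a finite probability space. We let $\cF_j$ be generated by the history up to $t_j$.

Put $r=0$ on $[0,t]$. Adding the conclusions of Lemma~\ref{mix} over the stages gives
\begin{align}
&W_0(x)-Z_0(x)\le L\,\E\|y^1(T)-y^2(T)\|+\E\int_0^Tr\dd s+n\epsilon,\label{pay}\\
&\int_0^s\|\widehat g^{\,1}-\widehat g^{\,2}\|\dd s'\le\int_0^sr\dd s'+n\epsilon\qquad(0\le s\le T).\label{drift}
\end{align}

\noindent
\emph{Step 2.} We estimate $e(s)=\E\|y^1(s)-y^2(s)\|$. Let
\[
m(s)=\sum_{\nu=1}^2\E\big\|Y[g^\nu](s)-Y[\widehat g^{\,\nu}](s)\big\|.
\]
By \eqref{rho}, $\int_0^Tm\dd s+m(T)\le2\rho_n$. We compare $Y[\widehat g^{\,1}]$ with $Y[\widehat g^{\,2}]$ by \eqref{lip}, \eqref{drift} and the right half of \eqref{r}. This gives
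\[
e(s)\le m(s)+ML\int_0^se\dd s'+\kappa,\qquad\kappa=MT(8LMF\delta+2\theta)+Mn\epsilon .
\]
Gronwall's lemma yields $\int_0^Te\dd s\le{\rm e}^{MLT}(2\rho_n+T\kappa)$. Taking $s=T$ above, we then get $e(T)\le C(\rho_n+\kappa)$. Insert these bounds and \eqref{r} in \eqref{pay}, and let $\epsilon\downarrow0$.
\end{proof}

We are ready to prove the first two results stated in \S1.

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{rec} and Lemma~\ref{step}, the functions $W_j^+$ and $W_j^-$ satisfy the hypotheses of Theorem~\ref{compare} with $t=0$ and $\theta=4LMF\delta$. Together with Lemma~\ref{rule}, this proves \eqref{gap}.

Suppose that $\rho_n\to0$. Then \eqref{gap} shows that $V_n^\pm$ converge to $V_+(0,x_0)=V_-(0,x_0)$. Any two minimax solutions satisfy the hypotheses of Theorem~\ref{compare} with $\theta=0$, in either order and for all $n$ and $t$. So they coincide. Theorem~\ref{solution} completes the proof.
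\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
Let $U^1=K\times K$, and let $U^2$ be the unit ball of $X^*$ with the weak$^*$ topology, which is compact and metrizable. For $x=(x^1,x^2)$ and $u=(a^1,a^2)$, put
\begin{equation}\label{game}
f=(a^1,a^2),\qquad l(x)=\|x^1-x^2\|,\qquad k=l(x)+\Lambda\langle v,a^1-a^2\rangle,
\end{equation}
where $\Lambda=M(T+1)$. Thus player 1 tries to drive the two copies apart, and player 2 bets on the difference of the inputs. Assumption (A2) holds. The function $h$ is affine and continuous in each control, both control sets are convex, and $U^2$ is compact. Hence \eqref{isaacs} holds by the minimax theorem.

Player 1 obtains the payoff $0$ by taking $a^1=a^2$, so $V_n^-\ge0$. Against the rule of player 1 from Lemma~\ref{rule}, player 2 knows $u$ on $I_j$ when choosing $v$ there. He can choose $v$ measurably, from a countable norming set, so that $\langle v,a^1-a^2\rangle\le-\|a^1-a^2\|+\epsilon$. By \eqref{lip} the payoff is then at most $\Lambda T\epsilon$. Hence $V_n^-=0$.

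Next let $g$ be an $n$-step random input. Denote the random variable in brackets in \eqref{rho} by $Q$, and put $Q_j=\E[Q\mid\cF_j]$. Against the rule of player 2 from Lemma~\ref{rule}, player 1 selects decreasing atoms of $\cF_0,\dots,\cF_n$, as follows. Suppose that an atom of $\cF_{j-1}$ has been selected and the play is known up to $t_{j-1}$. Then $v$ is known on $I_j$. The $\cF_j$-measurable random variable
\[
Q_j+\Lambda\int_{I_j}\langle v,g-\widehat g\rangle\dd s
\]
has average $Q_{j-1}$ over the selected atom. So it is at least $Q_{j-1}$ on some atom of $\cF_j$ inside it. Player 1 selects this atom and uses the corresponding value of $(g,\widehat g)$ as his control on $I_j$.

The resulting payoff is $Q_n+\Lambda\int_0^T\langle v,g-\widehat g\rangle\dd s$, evaluated on the last atom. By construction it is at least $Q_0=\E Q$. Hence $V_n^+\ge\rho_n$.

It follows that (iii) implies (i). For $N$ copies the quantity \eqref{rho} is at most $N\rho_n$, so (i) implies (ii) by Theorem~\ref{main}. Clearly (ii) implies (iii).
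\end{proof}

\section{Geometry of the state space}

We use two classical results. If $X$ is superreflexive, there are $q>1$ and $C$ such that $\E\|\sum d_j\|^q\le C\sum\E\|d_j\|^q$ for all $X$-valued martingale differences (Pisier \cite{Pi}). If $X$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N$ in the unit ball of $X$ and $p_1,\dots,p_N$ in the unit ball of $X^*$ such that $\langle p_i,x_j\rangle$ equals $1/2$ for $i\le j$ and $0$ for $i>j$ (James \cite{Ja}).

\begin{proof}[Proof of Theorem~\ref{geom}]
Let $g$ be an $n$-step random input and $w=Y[g]-Y[\widehat g]$.

(i) If $S$ is the semigroup, then
\[
w(t)=\sum_{j=1}^n\int_{I_j\cap[0,t]}S(t-s)\big(g(s)-\widehat g(s)\big)\dd s.
\]
For fixed $t$ the terms are martingale differences of norm at most $2MF\delta$. Hence $\rho_n\le2MFT(T+1)\mu_n(X)$. Since $\mu_n(X)\ge1/n$, the first assertion follows from \eqref{gap}.

Now let $A=0$, $x_0=0$, and let $K$ be the unit ball. Delete the second copy from the game \eqref{game}, that is, put $a^2=0$ and $x^2=0$. This is an Isaacs game on $X$. Martingale differences $d_j$ in the unit ball define a random input $g=d_j$ on $I_j$, with $\widehat g=0$. For these inputs the proof of Theorem~\ref{converse} applies unchanged. It gives $V_n^-=0$ and $V_n^+\ge T\mu_n(X)$.

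It remains to recall why $\mu_n(X)\to0$ exactly when $X$ is superreflexive. One direction is Pisier's inequality. For the other, take James' vectors with $N=2^n$. For an integer interval $P=(a,b]$ put $e_P=x_b-x_a$, where $x_a$ is read as $0$ if $a=0$. Then $\|e_P\|\le2$, and $\langle p_i,e_P\rangle$ is $1/2$ for $i\in P$ and $0$ otherwise. Start with $(0,N]$. At step $j$ choose one half $P'$ of the current interval by a fair coin, call the other half $P''$, put $d_j=(e_{P'}-e_{P''})/4$, and continue with $P'$. The last interval is a single point $i$, and $\langle p_i,d_j\rangle=1/8$ for all $j$. Thus $\mu_n(X)\ge1/8$.

(ii) Let $G$ be the derivative of $\|\cdot\|^q$. Consider implicit Euler approximations of $Y[g]$ and $Y[\widehat g]$ with step $\eta$, and let $w_i$ be their difference. Convexity and accretivity give
\[
\|w_i\|^q-\|w_{i-1}\|^q\le\langle G(w_i),w_i-w_{i-1}\rangle\le\eta\langle G(w_i),g_i-\widehat g_i\rangle .
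\]
Summing and passing to the limit, we obtain
\[
\|w(t)\|^q\le\int_0^t\langle G(w(s)),g(s)-\widehat g(s)\rangle\dd s.
\]
For $s\in I_j$, let $\widetilde w(s)$ be the value which $w(s)$ takes when $g$ is replaced by $\widehat g$ on $I_j$. It is $\cF_{j-1}$-measurable, so $\E\langle G(\widetilde w(s)),g(s)-\widehat g(s)\rangle=0$. By \eqref{lip}, $\|w(s)-\widetilde w(s)\|\le2F\delta$. The H\"older continuity of $G$ now gives $\E\|w(t)\|^q\le C\delta^{q-1}$. Hence $\rho_n\le Cn^{-1+1/q}$, and \eqref{gap} applies.
\end{proof}

\section{Scalar conservation laws}

The space $L^1$ is not superreflexive, so the results of \S4 give nothing here. We use the following facts about bounded entropy solutions of $\partial_ty+\operatorname{div}\varphi(y)=g$, where $\|\cdot\|$ is the $L^1$ norm.

\medskip\noindent
(F1) They are unique, have finite speed of propagation, and satisfy $|y|\le\|y(0)\|_\infty+T\|g\|_\infty$. For $s\le t$,
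\[
\|y^1(t)-y^2(t)\|\le\|y^1(s)-y^2(s)\|+\int_s^t\|g^1-g^2\|\dd s'.
\]
See \cite{Kr,HR}.

\medskip\noindent
(F2) Let $\varphi$ be genuinely nonlinear and let $(y_i)$ be bounded in $L^\infty((0,T)\times\R^d)$. Suppose that for each $c\in\R$ the distributions
\[
\partial_t|y_i-c|+\operatorname{div}\big[\operatorname{sgn}(y_i-c)(\varphi(y_i)-\varphi(c))\big]
\]
are measures, locally bounded uniformly in $i$. Then $(y_i)$ is precompact in $L^1_{\rm loc}$. See \cite{LPT,Pa}.

\medskip\noindent
(F3) Let $d=1$. If $y,\widetilde y$ have zero initial data, the same source $g$, and fluxes $\varphi,\widetilde\varphi$, then
\[
\|y(T)-\widetilde y(T)\|\le CT\sup|\varphi'-\widetilde\varphi'|\int_0^T{\rm TV}(g(s))\dd s
\]
with an absolute constant $C$. See \cite{HR,CMR}.

\begin{proof}[Proof of Theorem~\ref{laws}(a)]
We regard $\cG$ as a closed convex bounded subset of $L^2((0,T)\times B_R)$. In the weak topology it is compact and metrizable.

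\medskip\noindent
\emph{Step 1.} In cases (i) and (ii), we show that $Y$ is continuous from $\cG$ to $C([0,T];L^1)$. Let $g_i\to g$ weakly and $y_i=Y[g_i]$. By (F1) the $y_i$ are uniformly bounded and agree with $Y[0]$ outside a fixed ball.

We claim that $(y_i)$ is precompact in $L^1((0,T)\times\R^d)$. In case (ii), the distributions in (F2) are space-time divergences of uniformly bounded fields, and they are at most $R$ by the entropy inequality. They are therefore locally uniformly bounded measures, and (F2) applies. In case (i), compare $y_i$ with its translates in space by (F1). Since $K$ is compact, the Kolmogorov--Riesz theorem shows that all the states $y_i(t)$ lie in one compact subset of $L^1$. The unforced semigroup $S(s)$ tends to the identity uniformly on this set, and $\|y_i(t+s)-S(s)y_i(t)\|\le Fs$. The claim follows from Ascoli's theorem.

Let $y$ be the limit of a subsequence. For a smooth convex entropy $\eta$, the products $\eta'(y_i)g_i$ converge weakly to $\eta'(y)g$. So $y$ satisfies the entropy inequalities with source $g$. It has initial value $x_0$, since $\|y(t)-Y[0](t)\|\le Ft$ for a.e.\ $t$. Hence $y=Y[g]$, and the whole sequence converges in $L^1((0,T)\times\R^d)$. Finally, the function $\|y_i(t)-y(t)\|$ vanishes at $t=0$ and increases at rate at most $2F$. As its integral tends to zero, it tends to zero uniformly.

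\medskip\noindent
\emph{Step 2.} We deduce that $\rho_n\to0$ in these two cases. Since $\cG$ is compact, $Y$ is uniformly continuous. Given $\epsilon>0$, there are therefore bounded functions $\omega_1,\dots,\omega_N$ and $\gamma>0$ such that, for $g^1,g^2\in\cG$,
\[
\max_i\Big|\iint(g^1-g^2)\,\omega_i\dd\xi\dd s\Big|<\gamma
\quad\Longrightarrow\quad\sup_t\|Y[g^1](t)-Y[g^2](t)\|<\epsilon .
\]
For an $n$-step random input, $\iint(g-\widehat g)\,\omega_i$ is a sum of $n$ real martingale differences, each at most $2F\delta\|\omega_i\|_\infty$ in absolute value. By Chebyshev's inequality, the condition on the left fails for $(g,\widehat g)$ with probability at most $C_\epsilon/n$. The two trajectories are always within $2FT$ of each other. Hence $\rho_n\le(T+1)(\epsilon+2FTC_\epsilon/n)$.

\medskip\noindent
\emph{Step 3.} Let $\varphi$ be analytic. The vectors $\omega$ for which $\omega\cdot\varphi$ is affine form a subspace. Choose linear coordinates $\xi=(\xi',\xi'')\in\R^{d'}\times\R^{d-d'}$ in which this subspace is $\{\omega'=0\}$. Up to a constant, the flux then has the form $(\widetilde\varphi(y),by)$ with $b\in\R^{d-d'}$. A nonzero analytic function has isolated zeros, so $\widetilde\varphi$ is genuinely nonlinear. The substitution $\xi''\mapsto\xi''-bt$ removes the second component of the flux. It commutes with taking drifts, and the inputs remain bounded and supported in a fixed ball $B_{R'}$, $R'\ge R$.

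Now $\xi''$ is only a parameter. Solving the $d'$-dimensional equation for each $\xi''$ produces an entropy solution of the full equation, which by uniqueness is our solution. Let $\rho_n'(x)$ be the quantity \eqref{rho} for the $d'$-dimensional equation, with input set $K_{R'}$ and initial state $x$. It is bounded uniformly in $n$ and $x$, and by (F1) it is Lipschitz in $x$. By Fubini's theorem,
\[
\rho_n\le C\int_{|\xi''|\le R'}\rho'_n\big(x_0(\cdot,\xi'')\big)\dd\xi''.
\]
The integrand tends to zero almost everywhere. This follows from case (ii) if $d'\ge1$. If $d'=0$, the reduced equation is $\dot y=g$ in $\R$ and $\rho_n'=O(n^{-1/2})$. Dominated convergence completes the proof.
\end{proof}

For part (b) we take a flux which vanishes for $y\ge0$ and has small oscillations accumulating at $0$ from the left. Each oscillation limits the rate at which mass can pass a point. We construct two sources which reach this limit at different places and keep almost the same state at rest, whereas their average sets it in motion.

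\begin{proof}[Proof of Theorem~\ref{laws}(b)]
\emph{Step 1: the flux.} Choose $\psi\in C^\infty(\R)$, supported in $[-5,-1]$, with
\[
\psi(-4)=1,\quad\psi(-3)=0,\quad\psi(-2)=-1,\qquad\psi'<0\text{ on }(-4,-2),\quad\psi'>0\text{ on }(-2,-1).
\]
Let $b_-:[-1,1]\to[-4,-2]$ and $b_+:[-1,0]\to[-2,-1]$ be the inverses of these two monotone branches. For an integer $N_0$, put
\[
\epsilon_i=6^{-i},\qquad\lambda_i=\frac{6^{-i^2}}{5N_0},\qquad\varphi(y)=\sum_{i\ge1}\lambda_i\psi(y/\epsilon_i).
\]
The terms have disjoint supports, and the series converges in every $C^m$ norm. So $\varphi\in C^\infty$. Take $N_0$ so large that $|\varphi'|\le1/4$. The sum $\varphi_i$ of the first $i$ terms satisfies
\begin{equation}\label{tail}
\sup|\varphi'-\varphi_i'|\le C\lambda_{i+1}/\epsilon_{i+1}=C6^{-i}\lambda_i.
\end{equation}

Let $T=2$, $x_0=0$ and $K'=\{a:|a|\le2,\ a=0\text{ outside }[0,1]\}$. We shall prove that the system $(A,K',0)$ has
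\begin{equation}\label{fail}
\rho_n\ge1/10\quad\text{for every }n.
\end{equation}
Fix $n$, let $i$ be large, and write $\epsilon=\epsilon_i$, $\lambda=\lambda_i$. In Steps 2 and 3 we use the flux $\varphi_i$. Divide $[0,1]$ into cells of length $5\lambda$, and use the coordinate $\zeta=\xi/\lambda\pmod5$ in each cell. All functions below are the same in every cell and vanish outside $[0,1]$. For functions $y\ge-4\epsilon$ the equation reads
\begin{equation}\label{cell}
\partial_ty+\partial_\zeta\psi(y/\epsilon)=g.
\end{equation}
We use the standard test for a piecewise continuous function which is a classical solution off finitely many lines. It is an entropy solution if each jump satisfies the Rankine--Hugoniot condition and Oleinik's condition. The latter says that, between the two states, the graph of the flux lies above the chord for an upward jump and below it for a downward jump.

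\medskip\noindent
\emph{Step 2: two states at rest.} Let $\chi$ be the indicator function of $\{4<\zeta<5\}$. Let $\Phi_1,\Phi_2$ and their average $\Phi$ be the continuous functions, affine between consecutive integers, with the following values:
\[
\begin{array}{c|cccccc}
\zeta&0&1&2&3&4&5\\\hline
\Phi_1&0&1/2&-1&0&0&0\\
\Phi_2&0&1/2&0&-1&0&0\\
\Phi&0&1/2&-1/2&-1/2&0&0
\end{array}
\]
The sources $a_\nu=\partial_\zeta\Phi_\nu$ belong to $K'$. For $\nu=1,2$ define
\[
z_\nu=\begin{cases}\epsilon\,b_-(\Phi_\nu),&0<\zeta<\nu+1,\\ \epsilon\,b_+(\Phi_\nu),&\nu+1<\zeta<4,\\ 1,&4<\zeta<5.\end{cases}
\]
Then $\psi(z_\nu/\epsilon)=\Phi_\nu$ everywhere. The function $z_\nu$ is continuous at $\zeta=\nu+1$, where it equals $-2\epsilon$. At $\zeta=4$ it jumps from $-\epsilon$ to $1$, and at $\xi=1$ from $1$ to $0$. In both cases the flux vanishes between the two states. At $\zeta=0$ it jumps down from $1$, or from $0$ in the first cell, to $-3\epsilon$. The flux is zero at both these states and nonpositive between them. Hence $z_\nu$ is a stationary entropy solution of \eqref{cell} with source $a_\nu$. Also $\|z_\nu-\chi\|\le4\epsilon$.

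\medskip\noindent
\emph{Step 3: the average source.} Put $b_*=b_+(-1/2)$ and $\sigma=1/(2-2\epsilon b_*)<1/2$. For $0\le s\le1$ define
\[
z(s)=\begin{cases}s/2,&0<\zeta<1,\\ \epsilon\,b_+(\Phi-1/2),&1<\zeta<4+\sigma s,\\ 1,&4+\sigma s<\zeta<5.\end{cases}
\]
In each of the three regions $z$ solves \eqref{cell} with source $\partial_\zeta\Phi=(a_1+a_2)/2$. The jumps at $\zeta=1$ and at the ends of the cells join states in $[-\epsilon,1]$, where the flux vanishes.

The moving jump goes up from $\epsilon b_*$, with flux $-1/2$, to $1$, with flux $0$. Its Rankine--Hugoniot speed is $\sigma$. Oleinik's condition requires
\[
\psi(y/\epsilon)\ge-\tfrac12+\sigma(y-\epsilon b_*),\qquad\epsilon b_*\le y\le1.
\]
For $y\ge-\epsilon$ the left side is zero and the right side is nonpositive. Since $\psi'>0$ on $[b_*,-1)$, there is $c>0$ with $\psi(b)+1/2\ge c(b-b_*)$ on $[b_*,-1]$. So the condition also holds for $y\le-\epsilon$ once $\epsilon\le c$. Thus $z$ is an entropy solution. The set $\{0<\zeta<1\}$ has measure $1/5$, and therefore
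\begin{equation}\label{move}
\|z(0)-\chi\|\le2\epsilon,\qquad\|z(1)-\chi\|\ge1/10.
\end{equation}

\noindent
\emph{Step 4: the random input.} Let $g=\chi$ for $t\le1$. On each set $I_j\cap(1,2]$ let $g$ be $a_1$ or $a_2$, according to independent fair coins. The drift is $\chi$ for $t\le1$ and $(a_1+a_2)/2$ afterwards. Let $Y_i$ be the solution map for the flux $\varphi_i$.

The flux vanishes on $[0,\infty)$, so both $Y_i[g]$ and $Y_i[\widehat g]$ equal $t\chi$ for $t\le1$. While the input is $a_\nu$, the distance to $z_\nu$ does not increase, by (F1). So the distance from $Y_i[g]$ to $\chi$ grows by at most $8\epsilon$ on each interval, and $\|Y_i[g](2)-\chi\|\le8n\epsilon$. By (F1) and \eqref{move}, $\|Y_i[\widehat g](2)-z(1)\|\le2\epsilon$.

All the sources used have total variation at most $C/\lambda$. By (F3) and \eqref{tail}, replacing $\varphi_i$ by $\varphi$ changes the final states by at most $C6^{-i}$. Thus, for every outcome of the coins,
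\[
\|Y[g](2)-Y[\widehat g](2)\|\ge\tfrac1{10}-(8n+2+C)\,6^{-i}.
\]
Letting $i\to\infty$ proves \eqref{fail}.

\medskip\noindent
\emph{Step 5: the game.} By Theorem~\ref{converse}, the game \eqref{game} for two copies of $(A,K',0)$ has $V_n^-=0$ and $V_n^+\ge1/10$. Since $|\varphi'|\le1/4$ and $T=2$, all trajectories of this system are supported in $[-1/2,3/2]$. So the two copies can be placed side by side on the line: the source $a^1+a^2(\cdot-3)$ produces the solution $Y[a^1]+Y[a^2](\cdot-3)$. Keep the control sets, and put
\[
f=a^1+a^2(\cdot-3),\qquad l(x)=\int_{-1}^2|x(\xi)-x(\xi+3)|\dd\xi,\qquad k=l(x)+3\langle v,a^1-a^2\rangle .
\]
Then $f$ takes values in $K_4$, assumption (A2) holds, and \eqref{isaacs} follows from the minimax theorem as before. Every pair of controls has the same payoff as in \eqref{game}. This completes the proof.
\end{proof}

\section{Conclusions}

We have shown that the law of large numbers for the underlying evolution equation decides whether the Isaacs condition produces a Friedman value. Up to constants and a term $1/n$, the same quantity $\rho_n$ gives the worst rate of convergence of the $n$-step values. When $\rho_n\to0$, the value is characterized by the Isaacs equation.

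The arguments of \cite{KSS,SD} rest on two structural hypotheses:

\medskip\noindent
(H1) the state space is a Hilbert space;

\noindent
(H2) the unforced equation is contractive in the Hilbert norm.

\medskip\noindent
Theorem~\ref{geom} explains their role: together they give $\rho_n=O(n^{-1/2})$. For linear equations (H2) can be dropped and (H1) can be weakened to superreflexivity, but no further. Theorem~\ref{laws} shows that a particular equation may obey the law of large numbers in a space which is not even reflexive. It also shows that the law can fail for a smooth conservation law in one variable.

Our results have the following limits. The necessity statements concern Friedman's value, and we do not claim that the law of large numbers is necessary for the equality $V_+=V_-$ alone. The general converse uses two copies of the system, although one copy suffices in Theorems~\ref{geom}(i) and~\ref{laws}(b). The switching and impulse controls of \cite{SD} are not treated. Finally, we have not classified the fluxes for which the law holds with $K=K_R$. For instance, we do not know the answer for a nonlinear convex flux with an affine piece.

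\end{document}
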